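# A short proof of Kantorovich's theorem for Newton's method on Lie groups

Claude

*Autonomous unpublished manuscript*

**Abstract:** A short, self-contained proof is given of the Kantorovich theorem of Wang and Li (2007). The theorem concerns Newton's method for a $C^1$ map from a connected finite-dimensional Lie group to its Lie algebra. It assumes that the normalized differential is Lipschitz with constant $L$ on a suitable ball and that the first step has length $\beta\le 1/(2L)$. All conclusions are obtained with the original constants, including the finer estimates for Abelian groups. The proof follows two positive numbers, whose product bounds the residual and whose sum bounds the differential from below. A Newton step squares both numbers and divides them by their sum. The finer estimates are also extended to groups whose metric is bi-invariant.

**Key words:** Newton's method, Lie group, Kantorovich's theorem, Error bound

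## INTRODUCTION

Equations on Lie groups occur in eigenvalue computations and in the implicit integration of differential equations on manifolds. Versions of Newton's method that move along one-parameter subgroups were designed for these problems by Mahony (1996) and by Owren and Welfert (2000), who analyzed them near a solution. Wang and Li (2007, Theorem 2) carried the theorem of Kantorovich (1948) over to this setting, so that data at the initial point guarantee a zero, convergence to it and explicit error bounds. Variants under other Lipschitz conditions appear in (Wang and Li, 2011; He *et al.*, 2013).

The proof of Wang and Li follows the majorant method for Banach spaces, which has been simplified several times. Ortega (1968) gave a concise convergence proof, and the optimal error bounds can be found in (Gragg and Tapia, 1974). Ciarlet and Mardare (2012) avoided majorants for a version with one constant, whose error bound is linear. Argyros and Ren (2015) used telescopic majorizing series. The simplest complete proof known to us that reaches the Banach space counterparts of all the estimates considered here is that of Ferreira and Svaiter (2012), based on the invariant regions of (Ferreira and Svaiter, 2002). It analyzes Newton's method for a quadratic polynomial, compares Taylor expansions of the map and of the polynomial, and computes the scalar iterates in an appendix.

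The purpose of this note is to show that the identity behind that last computation can carry the whole proof. The identity, Eq.(12) below, is classical; see (Ostrowski, 1966; Gragg and Tapia, 1974) for the resulting closed formula and (Ferreira and Svaiter, 2012, Section 4.1) for the form used here. We also keep Ferreira and Svaiter's idea of bounding the distance from the initial point and the residual together. What we change is to rescale the map and express both bounds through the distances to the *two* roots of the polynomial. The separate convergence analysis of the scalar iteration and the comparison of Taylor expansions then become unnecessary.

## NOTIONS AND PRELIMINARIES

We work in the setting of (Wang and Li, 2007); for background see (Warner, 1983). Let $G$ be a connected finite-dimensional Lie group with Lie algebra $\mathcal G$. An inner product on $\mathcal G$ gives a left-invariant Riemannian metric on $G$, whose distance $d$ is complete. Write

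$$B(y,r)=\{z\in G: d(y,z)\le r\},\qquad C_r(y)=\{y\exp(w):\|w\|\le r\}.$$

The curve $\tau\mapsto x\exp(\tau w)$ has constant speed $\|w\|$, so

$$d(x,x\exp(w))\le\|w\|. \tag{1}$$

Let $f:G\to\mathcal G$ be a $C^1$ map, and define the linear map $\mathrm df_x:\mathcal G\to\mathcal G$ by

$$\mathrm df_x\,w=\frac{\mathrm d}{\mathrm d\tau}f(x\exp(\tau w))\Big|_{\tau=0}.$$

At an arbitrary $\tau$ this derivative equals $\mathrm df_{x\exp(\tau w)}w$. Newton's method is the iteration

$$x_{n+1}=x_n\exp(v_n),\qquad v_n=-\mathrm df_{x_n}^{-1}f(x_n). \tag{2}$$

Throughout, $x_0$ is a point at which $\mathrm df_{x_0}$ is invertible.

**Definition 1** (Wang and Li, 2007) We say that $\mathrm df_{x_0}^{-1}\mathrm df$ satisfies the Lipschitz condition with constant $L>0$ in $B(x_0,r)$ if

$$\|\mathrm df_{x_0}^{-1}(\mathrm df_{x'}-\mathrm df_x)\|\le L\,d(x,x')\quad\text{whenever } d(x_0,x)+d(x,x')\le r. \tag{3}$$

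The rescaled map

$$F=\frac2L\,\mathrm df_{x_0}^{-1}\circ f$$

has the same zeros and the same Newton iterates as $f$. The Lipschitz condition enters only through the next lemma.

**Lemma 1** Assume Eq.(3), and let $d(x_0,x)\le t\le r$. Then

$$\|\mathrm dF_x\,w\|\ge(2/L-2t)\|w\|\quad\text{for all } w\in\mathcal G, \tag{4}$$

$$\|F(x\exp(w))-F(x)-\mathrm dF_x\,w\|\le\|w\|^2\quad\text{for } \|w\|\le r-t. \tag{5}$$

**Proof** We have $\mathrm dF_{x_0}=(2/L)\,\mathrm{id}$ and, by Eq.(3), $\|\mathrm dF_x-\mathrm dF_{x_0}\|\le2t$. The triangle inequality gives Eq.(4). If $\|w\|\le r-t$, then Eq.(1) allows us to use Eq.(3) with $x'=x\exp(\tau w)$ for $0\le\tau\le1$. The left side of Eq.(5) is therefore

$$\Big\|\int_0^1(\mathrm dF_{x\exp(\tau w)}-\mathrm dF_x)w\,\mathrm d\tau\Big\|\le\int_0^12\tau\|w\|^2\,\mathrm d\tau=\|w\|^2.\qquad\square$$

## CONVERGENCE CRITERION

Put $\beta=\|\mathrm df_{x_0}^{-1}f(x_0)\|$ and $\lambda=L\beta$. We take $\beta>0$, since otherwise $x_0$ is a zero and the iteration is stationary. For $\lambda\le1/2$, let

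$$h(t)=\frac L2t^2-t+\beta=\frac L2(r_1-t)(r_2-t),\qquad r_{1,2}=\frac{1\mp\sqrt{1-2\lambda}}{L}. \tag{6}$$

(The constant term is misprinted as $-\beta$ in Eq.(13) of Wang and Li.) Set

$$t_0=0,\qquad t_{n+1}=t_n-h(t_n)/h'(t_n), \tag{7}$$

$$\zeta=\frac{r_1}{r_2}\in(0,1],\qquad q_n=\frac{\zeta^{2^n-1}}{1+\zeta+\cdots+\zeta^{2^n-1}}. \tag{8}$$

For $\lambda<1/2$, $q_n$ is the factor $(1-\zeta)\zeta^{2^n-1}/(1-\zeta^{2^n})$ of Wang and Li. For $\lambda=1/2$ it is the limiting value $2^{-n}$ of that factor.

**Theorem 1** (Wang and Li, 2007, Theorem 2) Assume that $0<\lambda\le1/2$ and that Eq.(3) holds with $r=r_1$. Then every iterate in Eq.(2) exists, $\{x_n\}$ converges to a zero $x^*\in B(x_0,r_1)$ of $f$, and for all $n\ge0$

$$d(x_n,x^*)\le q_nr_1\le\zeta^{2^n-1}r_1. \tag{9}$$

If $G$ is Abelian, then $x^*\in C_{r_1}(x_0)$, and there are $u_n\in\mathcal G$ with $x_n=x^*\exp(u_n)$ such that

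$$\frac{\|u_n\|}{r_1-t_n}\le\Big(\frac{\|u_{n-1}\|}{r_1-t_{n-1}}\Big)^2\le\cdots\le\Big(\frac{\|u_0\|}{r_1-t_0}\Big)^{2^n}\qquad(n\ge1), \tag{10}$$

$$\|u_n\|\le q_n\|u_0\|\le\zeta^{2^n-1}\|u_0\|\qquad(n\ge0). \tag{11}$$

**Proof** Write $a_n=r_1-t_n$, $b_n=r_2-t_n$ and $s_n=t_{n+1}-t_n$. If $a_n,b_n>0$, as is the case for $n=0$, the factorization in Eq.(6) gives the first formula below. Subtracting it from $a_n$ and from $b_n$ gives the other two:

$$s_n=\frac{a_nb_n}{a_n+b_n},\qquad a_{n+1}=\frac{a_n^2}{a_n+b_n},\qquad b_{n+1}=\frac{b_n^2}{a_n+b_n}. \tag{12}$$

So all these numbers are defined and positive, $a_n/b_n=\zeta^{2^n}$, and

$$a_n=r_1\prod_{k=0}^{n-1}\frac{a_k}{a_k+b_k}=r_1\prod_{k=0}^{n-1}\frac{\zeta^{2^k}}{1+\zeta^{2^k}}=q_nr_1\le2^{-n}r_1. \tag{13}$$

We show by induction that $x_n$ exists and satisfies

$$d(x_0,x_n)\le t_n,\qquad\|F(x_n)\|\le a_nb_n. \tag{14}$$

For $n=0$ we have $\|F(x_0)\|=2\beta/L=r_1r_2$. Suppose that Eq.(14) holds for $n$. Since $r_1+r_2=2/L$, Eq.(4) with $t=t_n$ reads

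$$(a_n+b_n)\|w\|\le\|\mathrm dF_{x_n}w\|\quad\text{for all }w\in\mathcal G. \tag{15}$$

Thus $\mathrm dF_{x_n}$ is injective, hence invertible, and $v_n$ exists. As $F(x_n)=-\mathrm dF_{x_n}v_n$, Eq.(5) reads

$$\|F(x_n\exp(w))-\mathrm dF_{x_n}(w-v_n)\|\le\|w\|^2\quad\text{for }\|w\|\le a_n. \tag{16}$$

Taking $w=v_n$, first in Eq.(15) and then in Eq.(16), we get

$$\|v_n\|\le\frac{a_nb_n}{a_n+b_n}=s_n<a_n,\qquad\|F(x_{n+1})\|\le s_n^2=a_{n+1}b_{n+1}.$$

Also $d(x_0,x_{n+1})\le t_n+s_n=t_{n+1}$ by Eq.(1). This closes the induction.

Now $\sum_{k\ge n}\|v_k\|\le\sum_{k\ge n}(a_k-a_{k+1})=a_n\to0$. By Eq.(1) and completeness, $\{x_n\}$ has a limit $x^*$ with $d(x_n,x^*)\le a_n=q_nr_1$. This is Eq.(9), and its case $n=0$ places $x^*$ in $B(x_0,r_1)$. Since $\|F(x_n)\|\le a_nr_2\to0$, we have $f(x^*)=0$.

Finally, let $G$ be Abelian. As Wang and Li do, put $u_n=-\sum_{k\ge n}v_k$, so that $\|u_n\|\le a_n$. Letting $m\to\infty$ in $x_m=x_n\exp(v_n+\cdots+v_{m-1})$ gives $x^*=x_n\exp(-u_n)$. Hence $x_n=x^*\exp(u_n)$ and $x^*\in C_{r_1}(x_0)$. Eq.(16) with $w=-u_n$ says that $\|\mathrm dF_{x_n}(u_n+v_n)\|\le\|u_n\|^2$. By Eqs.(15) and (12),

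$$\|u_n+v_n\|\le\frac{\|u_n\|^2}{a_n+b_n}=a_{n+1}\Big(\frac{\|u_n\|}{a_n}\Big)^2. \tag{17}$$

Since $u_n+v_n=u_{n+1}$, this is Eq.(10). As $\|u_0\|\le r_1$, Eq.(10) gives $\|u_n\|\le a_n\|u_0\|/r_1=q_n\|u_0\|$, which is Eq.(11). $\square$

**Remark 1** Lemma 1 and the argument above are the entire proof. They dispense with the following parts of the two closest proofs.

(1) *The convergence theory of the scalar iteration.* Wang and Li (2007) state without proof that $\{t_n\}$ increases to $r_1$ and obeys a closed formula. Ferreira and Svaiter (2012) establish this in their Propositions 2 and 3, their Corollary 4 and their appendix, where the formula requires $\lambda<1/2$. Here Eqs.(12) and (13) give all of it, with no distinction of cases.

(2) *The Taylor expansions of the majorant.* Both papers match the residual with an expansion of $h(t_{n+1})$ about $t_n$, and the error with an expansion of $h(r_1)$ about $t_n$. Here the relations $s_n^2=a_{n+1}b_{n+1}$ and $1/(a_n+b_n)=a_{n+1}/a_n^2$ are read off from the same Eq.(12).

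(3) *The second pass through the iteration.* For Abelian groups, Wang and Li use a further induction and a further integral estimate. Here it is enough to substitute a second vector in Eq.(16).

Banach's perturbation lemma is not used either, although that saving is due only to the finite dimension of $\mathcal G$.

## ERROR ESTIMATES FOR BI-INVARIANT METRICS

This section is not needed for Theorem 1. The derivation of Eq.(17) used only two properties of $u_n$, namely $x^*=x_n\exp(-u_n)$ and $\|u_n\|\le a_n$. Commutativity can therefore be weakened to bi-invariance of the metric.

We use one standard fact. In a connected Lie group with a bi-invariant metric, any two points $x,y$ satisfy $y=x\exp(u)$ for some $u$ with $\|u\|=d(x,y)$. This is the Hopf–Rinow theorem combined with the description of the geodesics as translates of one-parameter subgroups (Milnor, 1963, Sections 10 and 21).

**Corollary 1** Assume that $0<\lambda\le1/2$, that Eq.(3) holds with $r=r_1$, and that the metric of $G$ is bi-invariant. Then $x^*\in C_{r_1}(x_0)$, and Eqs.(10) and (11) hold for vectors $u_n$ with $x_n=x^*\exp(u_n)$ and $\|u_n\|=d(x_n,x^*)$.

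**Proof** Choose $u_n$ by the fact just quoted. Eq.(9) gives $\|u_n\|\le a_n$, so $x^*\in C_{r_1}(x_0)$ and Eq.(17) holds. The curve

$$\tau\mapsto x^*\exp(\tau u_n)\exp(\tau v_n),\qquad0\le\tau\le1,$$

joins $x^*$ to $x_{n+1}$. Its velocity is $u_n+v_n$ translated on the left by $x^*\exp(\tau u_n)$ and on the right by $\exp(\tau v_n)$. By bi-invariance its length is $\|u_n+v_n\|$. Thus $\|u_{n+1}\|\le\|u_n+v_n\|$, and Eqs.(10) and (11) follow from Eq.(17) as before. $\square$

The length estimate in this proof expresses the known fact that $\exp$ is nonexpansive for a bi-invariant metric; see, e.g., (Sharon and Wendland, 2026, Theorem 3.4).

**Example 1** Wang and Li (2007) consider $G=SO(N)$ with the Frobenius metric, $x_0=I$ and $f(x)=x-x^{\mathrm T}+A$, where $A$ is skew-symmetric. Let $0<\|A\|_{\mathrm F}\le1$. Here $\mathrm df_x\,w=xw-(xw)^{\mathrm T}$, so $\mathrm df_{x_0}=2\,\mathrm{id}$ and

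$$\|\mathrm df_{x_0}^{-1}(\mathrm df_{x'}-\mathrm df_x)w\|_{\mathrm F}\le\|x'-x\|_{\mathrm F}\|w\|_{\mathrm F}\le d(x,x')\|w\|_{\mathrm F}.$$

We may take $L=1$, and then $\lambda=\|A\|_{\mathrm F}/2\le1/2$. For $N\ge3$ the group is not Abelian, so Eq.(9) is the only estimate supplied by Theorem 1. The metric is bi-invariant, and Corollary 1 supplies Eqs.(10) and (11) as well.
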